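\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}

\title{Bootstrap Inference with an Unknown Dependence Structure:\\
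Envelope Width and the Limits of Data-Driven Standard Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomized experiment, correct standard errors depend on the aggregate covariance of treatment effects across units. Estimators of this quantity usually require the researcher to name an ordering, a clustering, or a network. Suppose instead that the dependence graph is only known to lie in some family of candidates. For every family, I determine the minimax estimation error up to a factor $\log n$. It is given by one combinatorial quantity, the envelope width, and the factor does not depend on the number of candidates. The same quantity bounds the accuracy of every bootstrap. The lower bound covers all procedures that use the joint sample, and a min--max rule over pairs of candidates attains the upper bound. In two cases the rate is found up to constants. With one known graph, consistent estimation is possible if and only if the graph has $o(n^2)$ edges. With $N$ candidate partitions into $k$ equal clusters, it is possible for every such list if and only if $\log(2N)=o(k)$.
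\end{abstract}

\section{Introduction}

When treatment is assigned independently across units, most of the dependence in outcomes drops out of the variance of the ordinary least squares (OLS) estimator \citep{CHLS}. \citet{HH} (hereafter HH) isolate the part that independent resampling misses. If $V_n$ is the first-order sampling variance and $V_n^\#$ is the target of the iid bootstrap, then
\[
V_n=V_n^\#+\Delta_{\tau,n},
\qquad
\Delta_{\tau,n}=\frac1n\sum_{i\ne j}\Cov(\tau_i,\tau_j),
\]
where $\tau_i$ is the treatment effect of unit $i$. They prove that rules based on the law of one observation cannot recover $\Delta_{\tau,n}$, and that standard estimators recover it once the correct ordering or grouping is supplied. They also stress that their theory does not say where that structure should come from.

Applied work lies between these two cases. Effects may co-move by school, by occupation, by some interaction of observed characteristics, or along an economic distance with unknown weights. The researcher knows something, and the joint sample may supply the rest. This paper asks: \emph{how much must be known about the dependence structure before the data can deliver the right standard error?}

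Represent the researcher's knowledge by a family $\cG$ of graphs on the $n$ units. For some unknown $G\in\cG$, the effects of nonadjacent units are uncorrelated. The family is arbitrary and may have more than exponentially many members. Let $\cR_n(\cG)$ be the minimax mean absolute error for $\Delta_{\tau,n}$. The main result is that, for every family,
\[
\boxed{\;c\,\frac{\omega_n(\cG)}{\log n}\;\le\;\cR_n(\cG)\;\le\;C\,\omega_n(\cG).\;}
\]
The \emph{envelope width} $\omega_n(\cG)$ depends on the graphs alone. To compute it, cover each candidate by a matrix of kernel weights. Add the Gaussian width of the chosen kernels to the largest covariance they can leave uncovered, divide by $n$, and minimize over the covers.

The theorem says that any method of learning $\Delta_{\tau,n}$, however nonlinear, can be matched up to a logarithm by comparing quadratic forms in the score. No candidate has to be identified, and the covariances may have either sign. Random assignment plays its usual role. The candidates need only describe the treatment effects, and the untreated outcomes may be arbitrarily dependent.

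For lists of clusterings the answer is explicit. Over lists of $N$ partitions into $k$ equal clusters, the worst-case minimax error is of exact order
\[
\boxed{\;\min\bigl\{1,\sqrt{\log(2N)/k}\bigr\}.\;}
\]
A researcher can therefore entertain $e^{o(k)}$ clusterings at no first-order cost, and in general no more. The rule that achieves this is simple. For each candidate, compute its two-way clustered variance with every candidate and keep the largest. Then report the smallest of these maxima.

\paragraph{Scope of the results.}
Treatment is binary with iid assignment, outcomes are bounded, and there are no controls. Treatment effects are weakly dependent in the sense of Assumption~\ref{ass:weak}. The lower bounds concern variance estimators and bootstrap distributions. They do not exclude conservative or self-normalized tests such as that of \citet{IM}. I do not know whether the factor $\log n$ can be removed for general families.

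\paragraph{Relation to impossibility results and data-driven clustering.}
The closest lower bounds are those of HH and \citet{KS}. The latter show that, for a known partition, the long-run variance is consistently estimable if and only if every cluster is negligible. For a known dependency graph they give a necessary condition on cliques and a separate sufficient condition on degrees. \citet{ParkJung} study minimax covariance estimation on dependency graphs with unknown means. Among methods that learn the structure, \citet{BaiChoiLiao} and \citet{Hounyo} use a long time dimension, \citet{DIKR} use auxiliary outcomes, and \citet{CaoEtAl} build clusters from a given dissimilarity measure. \citet{MNW} test a fine clustering against a coarser one. Here there is one outcome and one cross-section, and the candidates need not be nested. I know of no earlier characterization for general families.

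\paragraph{Relation to minimax theory.}
The target is a linear functional of a covariance matrix that lies in a union of convex sets. \citet{CaiLow} and \citet{JN} treat such functionals in Gaussian mean and related models, and the min--max combination of pairwise estimators used below comes from that work. Their general bounds match up to a factor that grows with the logarithm of the number of sets. For the families considered here, that factor can be a power of $n$. The main task is to obtain a lower bound that does not lose it.

The proofs borrow several tools. The upper bound uses the majorizing measure theorem and chaining for quadratic forms \citep{Talagrand}. The lower bound uses a second moment, as in combinatorial testing \citep{ABDL}, and its Hermite expansion \citep{KWB}. The choice between a spread-out prior and a small cover is in the spirit of \citet{ALWZ}. The step that ties these together is Proposition~\ref{prop:hidden}, which turns tail bounds on linear functionals of a random covariance matrix into indistinguishability from independence.

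Section~\ref{sec:setup} defines the model and the envelope width. Section~\ref{sec:known} treats a known graph, and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:lists} and~\ref{sec:boot} apply it to clusterings, distances, and the bootstrap. Section~\ref{sec:estimator} constructs the estimator. All proofs are in the Appendix.

\section{Setup and inferential target}\label{sec:setup}

The data are $(D_i,Y_i)_{i\le n}$, with $n\ge2$ and
\[
Y_i=Y_i(0)+D_i\tau_i,\qquad \tau_i=Y_i(1)-Y_i(0).
\]
The $D_i$ are iid Bernoulli$(p)$, with $p\in(0,1)$ known, and independent of all potential outcomes. Write $\tau=(\tau_1,\dots,\tau_n)'$ and $\Gamma=\Cov(\tau)$.

For matrices, $\ip AB=\sum_{i,j}A_{ij}B_{ij}$ and $|A|_1=\sum_{i,j}|A_{ij}|$. The Frobenius, operator, and nuclear norms are $\|A\|_F$, $\|A\|_\op$, and $\|A\|_*$. The entrywise maximum is $A\vee B$.

\begin{assumption}[Weakly dependent effects]\label{ass:weak}
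For a constant $\Lambda$:
\begin{enumerate}[label=(\roman*)]
\item $|Y_i(0)|\le1$ and $|Y_i(1)|\le1$, and neither $EY_i(0)$ nor $\beta=E\tau_i$ depends on $i$;
\item $\max_i\sum_j|\Gamma_{ij}|\le\Lambda$;
\item $P\{|f(\tau)-Ef(\tau)|\ge t\}\le2e^{-t^2/\Lambda}$ for all $t>0$ and all convex $1$-Lipschitz $f:\mathbb R^n\to\mathbb R$.
\end{enumerate}
\end{assumption}

Condition (ii) is absolute summability of covariances. Condition (iii) holds for independent clusters of bounded size, for Lipschitz maps of independent standard Gaussian shocks, and for linear filters of independent bounded shocks with bounded operator norm \citep{Ledoux}. Neither condition refers to an ordering or a grouping. The dependence among the $Y_i(0)$, and between them and $\tau$, is unrestricted.

Throughout, $\Lambda$ is fixed and exceeds a sufficiently large absolute constant. The letters $c$ and $C$ denote positive constants that depend only on $(p,\Lambda)$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants, and $n_0$ is a sufficiently large absolute constant.

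\subsection{Candidate structures and the envelope width}

Let $\cG$ be a nonempty family of simple graphs on $\{1,\dots,n\}$. A partition is identified with the graph joining units in the same cluster. Let $\cP(\cG)$ be the set of laws that satisfy Assumption~\ref{ass:weak} and for which some $G\in\cG$ contains every pair $i\ne j$ with $\Gamma_{ij}\ne0$. The minimax error is
\[
\cR_n(\cG)=\inf_{\widehat\Delta}\ \sup_{P\in\cP(\cG)}E_P|\widehat\Delta-\Delta_{\tau,n}|,
\]
where $\widehat\Delta$ is any, possibly randomized, function of the whole sample.

A \emph{kernel} is a symmetric $n\times n$ matrix with zero diagonal and entries in $[0,1]$. Let $\cU(G)$ be the set of kernels that vanish off the edges of $G$ and have row sums at most one. For a kernel $K$ and a finite set of matrices $\cK$, define
\[
b(K,G)=\max_{U\in\cU(G)}\sum_{i,j}(1-K_{ij})U_{ij},
\qquad
w(\cK)=E\max_{K\in\cK}|\ip KZ|,
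\]
where $Z$ has $n^2$ independent $N(0,1)$ entries. Thus $b(K,G)$ is the largest covariance on $G$ that $K$ can miss, and $w(\cK)$ is the Gaussian width of $\cK$. The envelope width is
\begin{equation}\label{eq:omega}
\omega_n(\cG)=\frac1n\min_{(K_G)_{G\in\cG}}
\Bigl\{w(\{K_G:G\in\cG\})+\max_{G\in\cG}b(K_G,G)\Bigr\}.
\end{equation}
The minimum is over all assignments of a kernel to each candidate. It is attained by compactness. Many candidates may share a kernel, and a kernel may be much denser than the graph it covers.

Zero kernels give $\omega_n\le1$. Suppose that every candidate is a subgraph of one of $N$ graphs, each of average degree at most $d$. Their adjacency matrices and the Gaussian maximal inequality give
\begin{equation}\label{eq:count}
\omega_n(\cG)\le\sqrt{2d\log(2N)/n}.
\end{equation}

\subsection{The score and its quadratic forms}

Define the score
\[
S_i=\frac{(D_i-p)Y_i}{p(1-p)}=\tau_i+(D_i-p)B_i,
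\qquad
B_i=\frac{Y_i(1)}p+\frac{Y_i(0)}{1-p},
\]
and let $\widehat S$ be the vector of demeaned scores. Put $\Sigma=\Gamma+p(1-p)\operatorname{diag}(B_i^2)$. This matrix is random, but $\|\Sigma\|_\op\le C$ and its off-diagonal entries are those of $\Gamma$. The next lemma is a deviation version of the covariance filter of HH.

\begin{lemma}[Quadratic-form filter]\label{lem:HW}
Under Assumption~\ref{ass:weak}, for every deterministic symmetric $A$ and every $x\ge1$, with probability at least $1-Ce^{-x}$,
\[
|\widehat S'A\widehat S-\ip A\Sigma|\le C\bigl(\sqrt x\,\|A\|_F+x\|A\|_\op\bigr).
\]
\end{lemma}

\section{Benchmark: when the dependence graph is known}\label{sec:known}

Let $e(G)$ be the number of edges of $G$, and let $G-T$ be the graph left after deleting the units in $T$.

\begin{theorem}[Exact rate for a known graph]\label{thm:known}
For every graph $G$,
\[
\cR_n(\{G\})\asymp\omega_n(\{G\})\asymp\frac1n\min_{T\subseteq\{1,\dots,n\}}\Bigl\{|T|+\sqrt{e(G-T)}\Bigr\}.
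\]
In particular, $\cR_n(\{G_n\})\to0$ if and only if $e(G_n)=o(n^2)$.
\end{theorem}

For partitions, the last condition is the one found by \citet{KS}. For general graphs, in a different class of laws, they show that consistency requires negligible cliques and holds if $d_{\max}^2d_{\mathrm{av}}=o(n)$, where $d_{\max}$ and $d_{\mathrm{av}}$ are the maximum and average degrees. Under Assumption~\ref{ass:weak}, the exact boundary is $d_{\mathrm{av}}=o(n)$.

\section{When the graph is unknown: the information limit}\label{sec:main}

\begin{theorem}[The envelope width determines the minimax error]\label{thm:main}
For every $n\ge n_0$ and every family $\cG$,
\[
\boxed{\;c\,\frac{\omega_n(\cG)}{\log n}\le\cR_n(\cG)\le C\,\omega_n(\cG).\;}
\]
The upper bound holds for all $n\ge2$. Moreover, for $n\ge n_0$ there are an iid law $P_0$ and a nonempty finite set $\cP_1$, all in $\cP(\cG)$, such that:
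\begin{enumerate}[label=(\roman*)]
\item each $(D_i,Y_i)$ has the same law under $P_0$ and under every $P\in\cP_1$;
\item every $P\in\cP_1$ has $\Delta_{\tau,n}\ge c\,\omega_n(\cG)/\log n$;
\item for every test of $P_0$ against $\cP_1$, the size plus the largest type II error is at least $3/4$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) parallel the information limit of HH. Part (iii) extends it from marginal rules to all procedures, including any pretest for whether the iid bootstrap is adequate. Under the laws in $\cP_1$, covariances are nonnegative, and disjoint sets of units with no edge between them are independent. The theorem is therefore unchanged if the candidates are required to be dependency graphs.

Two propositions give the lower bound. Fix $\eta=1/48$. Let $\mathbb S_+$ be the set of symmetric matrices $h$ with nonnegative entries, zero diagonal, and $\|h\|_F=1$. A finitely supported distribution $\pi$ on kernels with row sums at most $\eta$ is \emph{$a$-diffuse} if
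\begin{equation}\label{eq:diffuse}
\pi\{U:\ip hU>a\sqrt j\}\le n^{-j}
\qquad\text{for all }h\in\mathbb S_+\text{ and all integers }j\ge1.
\end{equation}

\begin{proposition}[A diffuse prior or a narrow envelope]\label{prop:dichotomy}
Let $a>0$ and $m\ge1/n$. At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item there is an $a$-diffuse distribution on $\{U\in\bigcup_{G\in\cG}\eta\,\cU(G):|U|_1\ge m\}$;
\item $n\omega_n(\cG)\le Cm\,(1+a^{-1}\sqrt{\log n})$, where $C$ is absolute.
\end{enumerate}
\end{proposition}

\begin{proposition}[Diffuse covariance is undetectable]\label{prop:hidden}
Let $n\ge n_0$ and $a=1/(60\sqrt{\log n})$. If $\pi$ is $a$-diffuse, then
\[
\chi^2\Bigl(\int N(0,I_n+U/2)\,d\pi(U)\ \Big\|\ N(0,I_n)\Bigr)\le\frac14.
\]
\end{proposition}

\begin{remark}[Why an overlap bound is not enough]
For independent draws $U,\widetilde U$ from $\pi$, one plus this divergence equals
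\[
E\exp\Bigl(\sum_{l\ge1}\frac{\tr\{(U\widetilde U/4)^l\}}{2l}\Bigr).
\]
In a Gaussian mean model only the overlap $\tr(U\widetilde U)$ would appear. Here there are also closed walks that alternate between two candidate graphs. The matrices are indefinite, so the overlap does not dominate these terms, and \eqref{eq:diffuse} says nothing directly about them. The proof controls all lengths at once through an entropy inequality along the Ornstein--Uhlenbeck semigroup.
\end{remark}

\begin{remark}[What the logarithm leaves open]
The theorem identifies the polynomial exponent of the minimax rate for every sequence of families. If $\omega_n\to0$, consistent estimation is possible. If not, the error cannot be $o(1/\log n)$, but the theorem does not rule out slower convergence to zero. Theorems~\ref{thm:known} and~\ref{thm:lists} have no such gap.
\end{remark}

\section{Candidate clusterings and economic distances}\label{sec:lists}

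\begin{theorem}[How many clusterings can be entertained]\label{thm:lists}
Suppose that $n/k$ is an even integer and $N\ge1$. As $\cG$ ranges over lists of at most $N$ partitions into $k$ equal clusters,
\[
\boxed{\;\max_{\cG}\cR_n(\cG)\asymp\min\bigl\{1,\sqrt{\log(2N)/k}\bigr\}.\;}
\]
The lower bound holds even if each unit is known to depend on only one other unit, an unidentified member of its own cluster.
\end{theorem}

With $k=1$, the researcher knows that units form independent pairs but not who is paired with whom. No consistent estimator exists. With $k=n/2$, the candidates are pairings, and the threshold is $\log(2N)=o(n)$.

The theorem also illustrates the need for envelopes. Consider all pairings that refine one of the $N$ partitions. There can be more than $e^n$ of them, and their union can be the complete graph. Neither counting the pairings nor pooling them gives a useful bound. Covering each by its partition does.

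\begin{corollary}[Unknown economic distance]\label{cor:distance}
Let $x_1,\dots,x_n\in\mathbb R^r$ be fixed characteristics. For positive semidefinite $A$, let $G_A$ join $i\ne j$ when $(x_i-x_j)'A(x_i-x_j)\le1$. If $\cG$ consists of such graphs with average degree at most $d$, then
\[
\cR_n(\cG)\le Cr\sqrt{d\log n/n}.
\]
\end{corollary}

Thus the metric in a spatial correction of the type proposed by \citet{Conley} can be left unspecified within this class whenever $r^2d\log n=o(n)$.

\section{Implication for the bootstrap}\label{sec:boot}

Let $\widehat\beta$ be the OLS coefficient on $D_i$ in a regression with an intercept, set to zero if an arm is empty. As in HH, let
\[
\varepsilon_i=Y_i-EY_i(0)-D_i\beta,
\qquad
V_n^\#=\frac{\sum_iE[(D_i-p)^2\varepsilon_i^2]}{np^2(1-p)^2},
\qquad
V_n=V_n^\#+\Delta_{\tau,n}.
\]
Let $F_P$ be the distribution function of $\sqrt n(\widehat\beta-\beta)$, and let $\Phi_v$ be that of $N(0,\max\{v,0\})$. The error of the infeasible normal approximation is $\epsilon_n(P)=\|F_P-\Phi_{V_n}\|_\infty$.

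\begin{theorem}[Best attainable bootstrap accuracy]\label{thm:boot}
Let $n\ge n_0$.
\begin{enumerate}[label=(\alph*)]
\item Let $\widehat V^\#$ be any estimator of $V_n^\#$, let $\widehat\Delta$ attain the upper bound in Theorem~\ref{thm:main}, and put $\widehat V=\widehat V^\#+\widehat\Delta$. For every $P\in\cP(\cG)$ with $V_n>0$,
\[
E_P\|\Phi_{\widehat V}-F_P\|_\infty
\le\epsilon_n(P)+\frac C{V_n}\bigl\{\omega_n(\cG)+E_P|\widehat V^\#-V_n^\#|\bigr\}.
\]
\item The laws in Theorem~\ref{thm:main} can be chosen with a common $V_n^\#$, with $c\le V_n\le C$, and with $\epsilon_n(P)\le Cn^{-1/2}$. Every data-dependent distribution function $\widehat F$ then satisfies
\[
\max_{P\in\{P_0\}\cup\cP_1}E_P\|\widehat F-F_P\|_\infty\ge c\,\frac{\omega_n(\cG)}{\log n}-\frac C{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

The terms in (a) other than $\omega_n$ would be present even if $\Delta_{\tau,n}$ were known. Part (b) covers every resampling scheme. It requires neither a Gaussian bootstrap law nor any condition on bootstrap moments.

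\section{Dependence correction by a min--max rule}\label{sec:estimator}

Take kernels $(K_G)$ that attain \eqref{eq:omega}, and let
\[
\cK=\{K_G\vee K_H:G,H\in\cG\}\cup\{0\}.
\]
A paired kernel covers the true covariance whenever either of its members does. Its quadratic form can, however, have tails that are too heavy for a Gaussian width to control. The following spectral trimming removes them.

The majorizing measure theorem \citep[Theorem~2.4.1]{Talagrand} provides subsets $\cK_l\subseteq\cK$ with $|\cK_l|\le2^{2^l}$ and
\begin{equation}\label{eq:mmt}
\max_{K\in\cK}\sum_{l\ge0}2^{l/2}\|K-K^{(l)}\|_F\le Cw(\cK),
\end{equation}
where $K^{(l)}$ is a nearest point of $\cK_l$ to $K$. We may take $\cK_l=\cK$ for large $l$. We may also take $\cK_0=\{0\}$, because $\|K\|_F\le\sqrt{\pi/2}\,w(\cK)$.

For $l\ge1$, put $A_l(K)=K^{(l)}-K^{(l-1)}$. Obtain $A_l^\flat(K)$ by setting to zero the $\min\{2^l,n\}$ eigenvalues of $A_l(K)$ that are largest in absolute value, using one fixed eigendecomposition for each matrix. Define
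\begin{equation}\label{eq:estimator}
Q(K)=\frac1n\sum_{l\ge1}\widehat S'A_l^\flat(K)\widehat S,
\qquad
\boxed{\;\widehat\Delta=\min_{G\in\cG}\max_{H\in\cG}Q(K_G\vee K_H).\;}
\end{equation}

\begin{theorem}[Min--max dependence correction]\label{thm:upper}
Suppose that Assumption~\ref{ass:weak} holds, and let
\[
\ell(P)=\min_{G\in\cG}\frac1n\sum_{i\ne j,\ \{i,j\}\notin G}|\Gamma_{ij}|.
\]
\begin{enumerate}[label=(\alph*)]
\item The estimator \eqref{eq:estimator} satisfies $E_P|\widehat\Delta-\Delta_{\tau,n}|\le C\omega_n(\cG)+\ell(P)$.
\item Suppose that $\cG$ has $N$ members, with adjacency matrices $A_G$ and maximum degree at most $d$. The untrimmed estimator
\[
\widetilde\Delta=\min_{G\in\cG}\max_{H\in\cG}\frac1n\widehat S'(A_G\vee A_H)\widehat S
\]
satisfies $E_P|\widetilde\Delta-\Delta_{\tau,n}|\le C(\sqrt\rho+\rho)+\ell(P)$, where $\rho=d\log(2N)/n$.
\end{enumerate}
\end{theorem}

The term $\ell(P)$ is zero on $\cP(\cG)$. More generally, it allows covariances that decay without vanishing, and lists in which every candidate is slightly wrong.

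\paragraph{Practical guidance.}
The estimator \eqref{eq:estimator} establishes what is attainable and is not claimed to be fast to compute. For a list of clusterings, part (b) is the practical version. Each of its $N^2$ quadratic forms is the off-diagonal part of a two-way clustered variance \citep{CGM} of the demeaned score. Reporting the largest one-way variance is not a substitute. When $\Delta_{\tau,n}<0$, that rule can prefer a wrong clustering precisely because it omits the negative covariance.

\section{Conclusion}

Random assignment reduces the dependence problem to one scalar. The envelope width measures how well that scalar can be learned from a given body of prior knowledge. For every family of candidate graphs it gives the minimax error up to a factor $\log n$, and it limits every bootstrap in the same way. The researcher does not need to know the correct structure, but some restriction on it is indispensable, even when dependence is confined to pairs. Two questions remain: whether the logarithm can be removed in general, and which large families admit an optimal correction that is fast to compute.

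\clearpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs for the setup and the upper bound}

\subsection{Proof of Lemma~\ref{lem:HW}}

We use two forms of the Hanson--Wright inequality. Each states that, for a centered vector $v$, a fixed matrix $A$, and $x>0$,
\begin{equation}\label{eq:HW}
P\bigl\{|v'Av-Ev'Av|>C(\sqrt x\|A\|_F+x\|A\|_\op)\bigr\}\le2e^{-x}.
\end{equation}
This holds when $v$ has independent bounded coordinates, with $C$ depending on the bound \citep{RV}. It also holds when $v$ satisfies Assumption~\ref{ass:weak}(iii), with $C$ depending on $\Lambda$ \citep{Adamczak}.

Put $u=\tau-\beta\mathbf 1$, $\zeta_i=(D_i-p)B_i$, $\Pi=I_n-\mathbf 1\mathbf 1'/n$, and $\widetilde A=\Pi A\Pi$. Neither norm of $\widetilde A$ exceeds that of $A$. Since $\widehat S=\Pi(u+\zeta)$,
\[
\widehat S'A\widehat S=u'\widetilde Au+2\zeta'\widetilde Au+\zeta'\widetilde A\zeta.
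\]
Apply \eqref{eq:HW} to the first term, whose mean is $\ip{\widetilde A}\Gamma$. Given all potential outcomes, the $\zeta_i$ are independent, centered, and bounded by $1/\{p(1-p)\}$. Apply \eqref{eq:HW} conditionally to the third term, whose conditional mean is $\ip{\widetilde A}{\Sigma-\Gamma}$.

For the middle term, Hoeffding's inequality gives $|\zeta'\widetilde Au|\le C\sqrt x\|\widetilde Au\|$ with probability at least $1-2e^{-x}$. The map $u\mapsto\|\widetilde Au\|$ is convex and $\|A\|_\op$-Lipschitz, and $E\|\widetilde Au\|^2\le\Lambda\|A\|_F^2$. Hence
\[
\|\widetilde Au\|\le\sqrt\Lambda\,(\|A\|_F+\sqrt x\|A\|_\op)
\]
with probability at least $1-2e^{-x}$.

This proves the claim with $\ip{\widetilde A}\Sigma$ in place of $\ip A\Sigma$. Finally, $\Sigma-\Pi\Sigma\Pi=(I_n-\Pi)\Sigma+\Pi\Sigma(I_n-\Pi)$ is a sum of two matrices of rank at most one. Therefore $|\ip{A-\widetilde A}\Sigma|\le2\|\Sigma\|_\op\|A\|_F\le C\|A\|_F$. \qed

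\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{The min--max step.}
Let $G_0$ attain $\ell(P)$. The matrix with entries $|\Gamma_{ij}|/\Lambda$ on the edges of $G_0$, and zero elsewhere, lies in $\cU(G_0)$. Every kernel $K\ge K_{G_0}$ therefore satisfies
\[
|n^{-1}\ip K\Gamma-\Delta_{\tau,n}|\le\Lambda b(K_{G_0},G_0)/n+\ell(P).
\]
Also,
\[
\min_GQ(K_G\vee K_{G_0})\le\widehat\Delta\le\max_HQ(K_{G_0}\vee K_H).
\]
Every kernel in this display dominates $K_{G_0}$. Hence
\begin{equation}\label{eq:sandwich}
|\widehat\Delta-\Delta_{\tau,n}|\le\frac1n\max_{K\in\cK}|nQ(K)-\ip K\Gamma|+\frac\Lambda nb(K_{G_0},G_0)+\ell(P).
\end{equation}

\paragraph{Width of the paired kernels.}
Let $w_0=w(\{K_G\})$. For any matrices,
\[
\|K\vee L-\widetilde K\vee\widetilde L\|_F^2\le\|K-\widetilde K\|_F^2+\|L-\widetilde L\|_F^2.
\]
Compare $\ip{K\vee L}Z$ with $\ip KZ+\ip L{\widetilde Z}$, where $\widetilde Z$ is an independent copy of $Z$ and $K,L\in\{K_G\}\cup\{0\}$. The Sudakov--Fernique inequality gives $E\max_{K\in\cK}\ip KZ\le2w_0$. Since $0\in\cK$, symmetry gives $w(\cK)\le4w_0$.

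\paragraph{Uniform deviation.}
The trimming and the Cauchy--Schwarz inequality give
\[
\|A_l^\flat\|_F\le\|A_l\|_F,\qquad
\|A_l^\flat\|_\op\le2^{-l/2}\|A_l\|_F,\qquad
\|A_l-A_l^\flat\|_*\le2^{l/2}\|A_l\|_F.
\]
As $K$ varies, $A_l(K)$ takes at most $4^{2^l}$ values. For $y\ge3$, apply Lemma~\ref{lem:HW} to each $A_l^\flat$ with $x=y2^l$. Outside an event of probability at most $C\sum_{l\ge1}(4e^{-y})^{2^l}\le Ce^{-y}$, for all $l$ and $K$,
\[
|\widehat S'A_l^\flat\widehat S-\ip{A_l}\Sigma|
\le|\widehat S'A_l^\flat\widehat S-\ip{A_l^\flat}\Sigma|+\|\Sigma\|_\op\|A_l-A_l^\flat\|_*
\le Cy\,2^{l/2}\|A_l\|_F.
\]
We have $\sum_lA_l(K)=K$, and $\ip K\Sigma=\ip K\Gamma$ because $K$ has zero diagonal. By \eqref{eq:mmt} and the triangle inequality, $\sum_l2^{l/2}\|A_l(K)\|_F\le Cw(\cK)$. Sum over $l$ and integrate the tail in $y$ to obtain
\[
E\max_{K\in\cK}|nQ(K)-\ip K\Gamma|\le Cw_0.
\]
With \eqref{eq:sandwich}, this proves (a).

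For (b), use \eqref{eq:sandwich} with $K_G=A_G$ and $Q(K)=\widehat S'K\widehat S/n$. The bias $b(A_G,G)$ is zero. There are at most $N^2$ paired kernels, each with $\|K\|_F^2\le2nd$ and $\|K\|_\op\le2d$. Apply Lemma~\ref{lem:HW} with $x=2\log(2N)+y$, take a union bound, and integrate over $y\ge0$. \qed

\section{Proofs for the information limit}

\subsection{Proof of Proposition~\ref{prop:dichotomy}}

\paragraph{Greedy deletion.}
Let $\cV$ be the set of matrices in $\bigcup_G\eta\,\cU(G)$ with $|U|_1\ge m$ whose entries are multiples of $n^{-3}$. Then $|\cV|\le n^{3n^2}\le\exp(n^4-1)$.

Start from $\cV$. As long as the current set is nonempty and its uniform distribution is not $a$-diffuse, choose a pair $(h,j)$ that violates \eqref{eq:diffuse}. Record the pair and delete every $U$ with $\ip hU>a\sqrt j$. Each step deletes at least one matrix, so the procedure stops. If it stops at a nonempty set, (a) holds. Assume from now on that it stops at the empty set.

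A step at level $j$ multiplies the size of the set by at most $\exp(-n^{-j})$, and the set is nonempty before the last such step. The number of steps at level $j$ is therefore at most $n^j(n^4-1)+1\le n^{j+4}$.

Let $\cH$ consist of zero and the matrices $h/(a\sqrt j)$ for the recorded pairs. Every $U\in\cV$ has $\ip gU>1$ for some $g\in\cH$. Moreover,
\[
P\Bigl\{\max_{g\in\cH}|\ip gZ|>t/a\Bigr\}
\le2\sum_{j\ge1}n^{j+4}e^{-jt^2/2}
\le2\sum_{j\ge1}\bigl(n^5e^{-t^2/2}\bigr)^j.
\]
Integrating over $t\ge\sqrt{20\log n}$ gives $w(\cH)\le Ca^{-1}\sqrt{\log n}$.

\paragraph{Construction of the kernels.}
Fix $G\in\cG$ and consider the compact convex set
\[
\mathcal C_G=\{U\in\eta\,\cU(G):|U|_1=2m\}.
\]
Rounding the entries of $U\in\mathcal C_G$ down to multiples of $n^{-3}$ lowers $|U|_1$ by at most $1/n\le m$, so it yields a member of $\cV$. The matrices in $\cH$ are nonnegative. Hence $\max_{g\in\cH}\ip gU\ge1$ on $\mathcal C_G$. By von Neumann's minimax theorem, some $g_G$ in the convex hull of $\cH$ satisfies
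\begin{equation}\label{eq:separate}
\ip{g_G}U\ge1\qquad\text{for all }U\in\mathcal C_G.
\end{equation}
If $\mathcal C_G$ is empty, take $g_G=0$. Define the kernel $K_G=\min\{1,2m\,g_G\}$ entrywise.

Given $U\in\eta\,\cU(G)$, let $U^\circ$ retain its entries at the positions where $2m\,g_G<1$, and be zero elsewhere. If $|U^\circ|_1\ge2m$, then scaling $U^\circ$ down gives a member of $\mathcal C_G$ whose inner product with $g_G$ is less than one. This contradicts \eqref{eq:separate}. Hence
\[
\sum_{i,j}\{1-(K_G)_{ij}\}U_{ij}\le|U^\circ|_1<2m,
\]
and so $b(K_G,G)\le2m/\eta$.

Entrywise truncation at one is a contraction in Frobenius norm and fixes zero. The Sudakov--Fernique inequality and symmetry give
\[
w(\{K_G\})\le4m\,w(\{g_G\})\le4m\,w(\cH).
\]
Substituting both bounds in \eqref{eq:omega} proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:hidden}}

Let $\gamma=N(0,I_n)$. For $z\in[0,2]$, let $L_{zU}$ be the density of $N(0,I_n+zU)$ with respect to $\gamma$, and put $L_z=E_\pi L_{zU}$. The prior has finite support and $\|U\|_\op\le1/48$. These densities and their first two derivatives are therefore bounded by a multiple of $\exp(\|x\|^2/20)$. This justifies the differentiations under the integral below.

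\paragraph{Step 1: the second-moment function.}
Let $H_\alpha$, $\alpha\in\mathbb N_0^n$, be the orthonormal Hermite basis of $L^2(\gamma)$, and put $c_\alpha(U)=E_\gamma[L_UH_\alpha]$. The Hermite generating function gives
\[
\sum_\alpha c_\alpha(U)\frac{v^\alpha}{\sqrt{\alpha!}}=\exp(v'Uv/2).
\]
Thus $c_\alpha=0$ when $|\alpha|$ is odd. When $|\alpha|=2t$, it is a homogeneous polynomial of degree $t$ in the entries of $U$, with nonnegative coefficients. In particular, $c_\alpha\ge0$ on the support of $\pi$.

Gaussian integration and Parseval's identity give
\begin{equation}\label{eq:parseval}
E_\gamma[L_{yU}L_{z\widetilde U}]=\det(I_n-yzU\widetilde U)^{-1/2}
=\sum_\alpha(yz)^{|\alpha|/2}c_\alpha(U)c_\alpha(\widetilde U).
\end{equation}
Define
\[
\Psi(s)=\sum_\alpha s^{|\alpha|/2}(E_\pi c_\alpha)^2,
\qquad
\kappa(s)=\frac{s\Psi'(s)}{\Psi(s)}.
\]
Then $E_\gamma[L_yL_z]=\Psi(yz)$, and we must show that $\Psi(1/4)\le5/4$.

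The series $\Psi$ has nonnegative coefficients and constant term one. Hence $\Psi\ge1$, the function $\kappa$ is nonnegative and nondecreasing, and
\begin{equation}\label{eq:psikappa}
\Psi(s)-1\le\kappa(s)\Psi(s).
\end{equation}
At $s=1$, the logarithmic derivative of $\det(I_n-sU\widetilde U)^{-1/2}$ is $\frac12\tr\{U\widetilde U(I_n-U\widetilde U)^{-1}\}\le n$. Therefore $\kappa(1)\le n$.

\paragraph{Step 2: reweighted means.}
We claim that, for every function $f\ge0$ on the support of $\pi$ and every integer $j\ge1$,
\begin{equation}\label{eq:reweight}
\|E_\pi[Uf]\|_F^2\le a^2(j+2)(E_\pi f)^2+n^{1-2j}\max f^2.
\end{equation}
If $E_\pi f\le n^{-j}\max f$, this follows from $\|U\|_F^2\le n$. Otherwise, the probability $\nu$ with $d\nu/d\pi=f/E_\pi f$ has density at most $n^j$. For $h\in\mathbb S_+$ and integers $l\ge0$, diffuseness gives
\[
\nu\{\ip hU^2>a^2(j+l)\}\le n^{-l}.
\]
Hence $E_\nu\ip hU^2\le a^2(j+\sum_{l\ge0}n^{-l})\le a^2(j+2)$. If $E_\nu U\ne0$, take $h=E_\nu U/\|E_\nu U\|_F\in\mathbb S_+$. This yields $\|E_\nu U\|_F^2\le a^2(j+2)$ and proves \eqref{eq:reweight}.

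\paragraph{Step 3: the posterior mean.}
For $z\in(0,1]$, define
\[
\bar U_z(x)=\frac{E_\pi[UL_{zU}(x)]}{L_z(x)}.
\]
This matrix is symmetric, has zero trace, and has operator norm at most $\eta$. By Parseval's identity,
\[
E_\gamma\bigl[L_z^2\|\bar U_z\|_F^2\bigr]=\sum_\alpha z^{|\alpha|}\|E_\pi[Uc_\alpha]\|_F^2.
\]
Take $\widetilde U=U$ and $yz=1/n$ in \eqref{eq:parseval}. For $|\alpha|=2t$ this gives
\[
c_\alpha(U)^2\le n^t(1-\eta^2/n)^{-n/2}\le2n^t.
\]
There are at most $n^{2t}$ such indices. Apply \eqref{eq:reweight} to $f=c_\alpha$ with $j=2t+1$. The last terms in \eqref{eq:reweight} contribute at most $\sum_{t\ge0}2n^{-t-1}\le4/n$ in total, which is at most $a^2$ for $n\ge n_0$. Since $j+2\le3(t+1)$ and $\Psi\ge1$,
\begin{equation}\label{eq:posterior}
E_\gamma\bigl[L_z^2\|\bar U_z\|_F^2\bigr]\le4a^2\{1+\kappa(z^2)\}\Psi(z^2).
\end{equation}

\paragraph{Step 4: $\kappa$ as the mean of a quadratic form.}
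Fix $\delta\in(0,1/4]$ and $y\in(0,1]$, and put $z=(1-\delta)y$. Let $X$ and $\xi$ be independent with law $\gamma$, and let
\[
\widetilde X=\sqrt{1-\delta}\,X+\sqrt\delta\,\xi.
\]
This Gaussian transition maps $N(0,I_n+yU)$ to $N(0,I_n+zU)$ and is self-adjoint on $L^2(\gamma)$. Therefore $L_z(X)=E[L_y(\widetilde X)\mid X]$. Differentiating the transition density twice gives
\[
\nabla^2L_z(X)=\frac{1-\delta}\delta\,E\bigl[L_y(\widetilde X)(\xi\xi'-I_n)\mid X\bigr].
\]
The Gaussian heat equation states that
\[
\frac{d}{dt}E_{N(0,I_n+tU)}g=\frac12E_{N(0,I_n+tU)}\ip U{\nabla^2g}.
\]
Apply it to the fixed function $g=L_z$ at $t=z$, and average over $\pi$. Since $E_\gamma[L_tL_z]=\Psi(tz)$,
\[
z\Psi'(z^2)=\tfrac12E_\gamma\bigl[L_z\ip{\bar U_z}{\nabla^2L_z}\bigr].
\]
Let $\mu$ be the law of $(X,\xi)$ with density $L_z(X)L_y(\widetilde X)/\Psi(z^2)$ with respect to $\gamma\otimes\gamma$. Substitute the formula for $\nabla^2L_z$ and use $\tr\bar U_z=0$ to obtain
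\begin{equation}\label{eq:kappaform}
\kappa(z^2)=\frac{z(1-\delta)}{2\delta}E_\mu[\xi'\bar U_z(X)\xi]
\le\frac1{2\delta}E_\mu[\xi'\bar U_z(X)\xi].
\end{equation}
The inequality uses $\kappa\ge0$.

\paragraph{Step 5: the entropy bound.}
Under $\mu$, the vector $X$ has density $L_z^2/\Psi(z^2)$. Given $X$, the vector $\xi$ has density $L_y(\widetilde X)/L_z(X)$. Let $\mathsf D$ be the average relative entropy of this conditional law with respect to $\gamma$. By Jensen's inequality and the monotonicity of $\kappa$,
\begin{equation}\label{eq:entropy}
\begin{aligned}
\mathsf D=E_\mu\log\frac{L_y(\widetilde X)}{L_z(X)}
&\le\log E_\mu\frac{L_y(\widetilde X)}{L_z(X)}
=\log\frac{\Psi(y^2)}{\Psi(z^2)}\\
&\le\kappa(y^2)\log\frac{y^2}{z^2}\le3\delta\,\kappa(y^2).
\end{aligned}
\end{equation}
If $A$ is symmetric with zero trace and $\|A\|_\op\le1/48$, then
\[
\log E_\gamma e^{12\,\xi'A\xi}=-\tfrac12\log\det(I_n-24A)\le288\|A\|_F^2,
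\]
because $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. Apply the entropy inequality $E_\nu g\le\mathrm{KL}(\nu\|\gamma)+\log E_\gamma e^g$ conditionally on $X$, with $g(\xi)=12\,\xi'\bar U_z(X)\xi$. Averaging over $X$ gives
\[
12\,E_\mu[\xi'\bar U_z(X)\xi]\le\mathsf D+288\,E_\mu\|\bar U_z(X)\|_F^2.
\]
By \eqref{eq:posterior}, the last expectation is at most $4a^2\{1+\kappa(z^2)\}$. Together with \eqref{eq:kappaform} and \eqref{eq:entropy}, this yields
\begin{equation}\label{eq:recursion}
\boxed{\;\kappa(z^2)\le\frac18\kappa(y^2)+\frac{48a^2}\delta\{1+\kappa(z^2)\}.\;}
\end{equation}

\paragraph{Step 6: iteration.}
Take $J=\lceil\log n\rceil\le2\log n$ and $\delta=1/(2J)$. Then $48a^2/\delta\le192/3600<1/16$, and \eqref{eq:recursion} implies
\[
\kappa(z^2)\le\tfrac2{15}\kappa(y^2)+\tfrac1{15}.
\]
Apply this $J$ times, starting from $y=1$. Since $(1-\delta)^J\ge1/2$, $2/15<e^{-2}$, and $\kappa(1)\le n$,
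\[
\kappa(1/4)\le ne^{-2J}+\tfrac1{13}\le\tfrac1n+\tfrac1{13}\le\tfrac15.
\]
By \eqref{eq:psikappa}, $\Psi(1/4)\le5/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The upper bound is Theorem~\ref{thm:upper}(a).

\paragraph{The experiments.}
For $G\in\cG$ and $U\in\frac12\cU(G)$, let $P_U$ be the law under which
\[
X\sim N(0,I_n+U),\qquad Y_i(0)=0,\qquad\tau_i=\sin X_i.
\]
The law $P_0$, obtained at $U=0$, is iid. The law of $(D_i,Y_i)$ does not depend on $U$, and $\beta=0$. The product formula for sines gives
\[
\Gamma_{ii}=e^{-1}\sinh1,\qquad\Gamma_{ij}=e^{-1}\sinh U_{ij}\quad(i\ne j).
\]
The off-diagonal entries in a row sum to at most $e^{-1}\sinh(1/2)<0.2$, while $0.4<\Gamma_{ii}<0.5$. Thus the row sums of $\Gamma$ are at most one, and its eigenvalues are at least $1/5$. The vector $\tau$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration gives Assumption~\ref{ass:weak}(iii). Hence $P_U\in\cP(\cG)$, and
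\begin{equation}\label{eq:deltaU}
\Delta_{\tau,n}(P_U)\ge|U|_1/(en).
\end{equation}

\paragraph{The testing bound.}
Suppose that a mixture of laws with $\Delta_{\tau,n}\ge\vartheta>0$ has $\chi^2$ divergence at most $1/4$ from a law with $\Delta_{\tau,n}=0$. Their total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$. The two error probabilities of any test therefore sum to at least $3/4$. Applying this to the test $\{\widehat\Delta>\vartheta/2\}$ shows that, under one of the laws,
\begin{equation}\label{eq:lecam}
E|\widehat\Delta-\Delta_{\tau,n}|\ge3\vartheta/16.
\end{equation}

\paragraph{The prior.}
If no candidate has an edge, then $\omega_n=0$ and we take $\cP_1=\{P_0\}$. Otherwise $n\omega_n\ge1$. Indeed, if $K_G$ has weight $t$ on an edge of $G$, then the width is at least $t$ and $b(K_G,G)\ge2(1-t)$.

Set $a=1/(60\sqrt{\log n})$ and $m=n\omega_n/(C_1\log n)$. For a large enough absolute constant $C_1$, alternative (b) of Proposition~\ref{prop:dichotomy} is false. For $n\ge n_0$ we have $m\ge1/n$, so alternative (a) provides a diffuse prior $\pi$.

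Let $\cP_1=\{P_{U/2}:U\in\operatorname{supp}\pi\}$. Part (i) was noted above, and part (ii) follows from \eqref{eq:deltaU}. The sample is a function of $X$ and the independent assignment vector. By Proposition~\ref{prop:hidden} and data processing, the $\pi$-mixture of $\cP_1$ has divergence at most $1/4$ from $P_0$. The testing bound gives part (iii), and \eqref{eq:lecam} gives the lower bound. \qed

\section{Proofs for the benchmark and the applications}

\subsection{Proof of Theorem~\ref{thm:known}}

The bound $\cR_n\le C\omega_n$ is Theorem~\ref{thm:upper}(a). For the converse, let $U$ range over $\cU(G)$ and $M$ over kernels with $\|M\|_F\le1$. Since $w(\{K\})=\sqrt{2/\pi}\,\|K\|_F$, the minimax theorem gives
\[
n\omega_n(\{G\})\le\min_K\max_{U,M}\sum_{i,j}\{K_{ij}M_{ij}+(1-K_{ij})U_{ij}\}
=\max_{U,M}\sum_{i,j}\min\{M_{ij},U_{ij}\}.
\]
The entrywise minimum $U^*$ of a maximizing pair lies in $\cU(G)$. It has $\|U^*\|_F\le1$ and $|U^*|_1\ge n\omega_n$. The Gaussian determinant formula gives
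\[
1+\chi^2(P_{U^*/2}\|P_0)\le\det\{I_n-(U^*)^2/4\}^{-1/2}\le(1-\|U^*\|_F^2/4)^{-1/2}<5/4.
\]
By \eqref{eq:deltaU} and \eqref{eq:lecam}, $\cR_n\ge c\omega_n$.

Taking $K$ to be the adjacency matrix of $G-T$ gives $n\omega_n\le\sqrt{2e(G-T)}+2|T|$. Conversely, fix a kernel $K$. Choose a maximal matching among the edges of $G$ on which $K_{ij}<1/2$, and let $T$ be its vertex set. Its adjacency matrix lies in $\cU(G)$, so $|T|\le2b(K,G)$. By maximality, every edge of $G-T$ has $K_{ij}\ge1/2$, so $e(G-T)\le2\|K\|_F^2$. This proves the second equivalence.

The last statement follows by taking $T=\emptyset$ in one direction and using $e(G)\le n|T|+e(G-T)$ in the other. \qed

\subsection{Proof of Theorem~\ref{thm:lists}}

The upper bound follows from Theorem~\ref{thm:upper}(a), from \eqref{eq:count} with $d=n/k$, and from $\omega_n\le1$.

The lower bound uses a hidden-pairing calculation of the kind familiar from the broken sample problem \citep{BaiHsing}. Put
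\[
\theta=\Bigl(\frac1{24}\min\Bigl\{1,\frac{\log(2N)}k\Bigr\}\Bigr)^{1/2}.
\]
For a perfect matching $M$ of the units, let $Y_i(0)=0$ and let $\tau\in\{-1,1\}^n$ have density
\[
L_M(\tau)=\prod_{\{i,j\}\in M}(1+\theta\tau_i\tau_j)
\]
with respect to the uniform law. This law consists of independent bounded pairs. It satisfies Assumption~\ref{ass:weak} and has $\Delta_{\tau,n}=\theta$. The uniform law has $\Delta_{\tau,n}=0$. Norms below are in $L^2$ of the uniform law.

Suppose first that $M$ is a uniform perfect matching of $s$ points. A given set of $2t$ points is a union of its edges with probability $\binom{s/2}t/\binom s{2t}$. Expanding in the orthonormal monomials of $\tau$,
\begin{equation}\label{eq:pairs}
\|E L_M\|_2^2=\sum_{t=0}^{s/2}\theta^{2t}\frac{\binom{s/2}t^2}{\binom s{2t}}\le\frac1{1-\theta^2},
\end{equation}
because $\binom{s/2}t^2\le\binom s{2t}$.

Draw $N$ independent uniform partitions into $k$ equal clusters. Let $\bar L_j$ be the average of $L_M$ over the perfect matchings that refine the $j$th partition. Applying \eqref{eq:pairs} within each cluster gives
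\[
\|\bar L_j\|_2^2\le(1-\theta^2)^{-k}\le e^{2k\theta^2}\le(2N)^{1/12}.
\]
Averaging also over the partition makes $M$ a uniform perfect matching of all $n$ units. For $j\ne j'$, the expected inner product of $\bar L_j$ and $\bar L_{j'}$ is thus at most $1/(1-\theta^2)$. Therefore
\[
E\Bigl\|\frac1N\sum_j\bar L_j\Bigr\|_2^2-1
\le\frac{(2N)^{1/12}-1}N+\frac{\theta^2}{1-\theta^2}
\le\frac16+\frac1{23}<\frac14,
\]
where we used $x^{1/12}-1\le(x-1)/12$. Some realization of the list has $\chi^2$ divergence at most $1/4$. For that list, \eqref{eq:lecam} gives $\cR_n\ge3\theta/16$. \qed

\subsection{Proof of Corollary~\ref{cor:distance}}

Whether $\{i,j\}$ is an edge of $G_A$ is determined by whether the matrix $(x_i-x_j)(x_i-x_j)'$ lies in a half-space of a space of dimension $r(r+1)/2$. These half-spaces have Vapnik--Chervonenkis dimension at most $r^2+1$. The Sauer--Shelah lemma gives $|\cG|\le n^{2(r^2+1)}$. Apply \eqref{eq:count} and Theorem~\ref{thm:upper}(a). \qed

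\subsection{Proof of Theorem~\ref{thm:boot}}

For $v>0$ and any real $u$,
\begin{equation}\label{eq:scale}
\|\Phi_u-\Phi_v\|_\infty\le C|u-v|/v.
\end{equation}
This follows from the mean value theorem when $|u-v|\le v/2$ and is trivial otherwise. When $u,v\in[c,C]$, evaluation at the point $1$ also gives $\|\Phi_u-\Phi_v\|_\infty\ge c|u-v|$. Part (a) follows from \eqref{eq:scale} and the triangle inequality.

For (b), use the laws $P_U$ of Appendix~\ref{app:main}. They have $V_n^\#=\Gamma_{11}/p$ and $0\le\Delta_{\tau,n}\le1$. Let $N_1=\sum_iD_i$. Outside an event of probability at most $Ce^{-cn}$, we have $np/2\le N_1<n$ and
\[
\widehat\beta=g(X)/N_1,\qquad g(x)=\sum_iD_i\sin x_i.
\]

We use the second-order Poincar\'e inequality of \citet[Theorem~2.2]{Chatterjee}. Let $X\sim N(0,\Omega)$, and let $g$ be twice continuously differentiable with $Eg(X)^4<\infty$. The total variation distance from $g(X)$ to the normal law with the same mean and variance is at most
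\[
\frac{2\sqrt5\,\|\Omega\|_\op^{3/2}\,(E\|\nabla g(X)\|^4)^{1/4}\,(E\|\nabla^2g(X)\|_\op^4)^{1/4}}{\Var g(X)}.
\]
Given $D$, we have $\|\nabla g\|\le\sqrt{N_1}$, $\|\nabla^2g\|_\op\le1$, and $\Var(g(X)\mid D)=D'\Gamma D\ge N_1/5$. The conditional law of $\sqrt n\,\widehat\beta$ is therefore within $Cn^{-1/2}$ of $N(0,v_D)$, where $v_D=nD'\Gamma D/N_1^2$.

The variable $D'\Gamma D/n$ has mean $p^2V_n$. Changing one $D_i$ changes it by at most $2/n$, so its variance is at most $C/n$ by the Efron--Stein inequality. The variable $N_1/n$ has mean $p$ and variance at most $1/n$. Hence $E[|v_D-V_n|\,1\{N_1\ge np/2\}]\le Cn^{-1/2}$. By \eqref{eq:scale}, $\epsilon_n(P_U)\le Cn^{-1/2}$.

Theorem~\ref{thm:main}(ii) now gives, for every $P\in\cP_1$,
\[
\|F_P-F_{P_0}\|_\infty\ge\vartheta:=c\,\omega_n(\cG)/\log n-Cn^{-1/2}.
\]
If $\vartheta\le0$, there is nothing to prove. Otherwise, apply Theorem~\ref{thm:main}(iii) to the test $\{\|\widehat F-F_{P_0}\|_\infty>\vartheta/2\}$. Under one of the laws, $\|\widehat F-F_P\|_\infty\ge\vartheta/2$ with probability at least $3/8$. \qed

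\end{document}
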